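# THE GAUSS–NEWTON METHOD WITH CUBIC REGULARIZATION UNDER A SQUARE-ROOT ERROR BOUND: WHICH CONSTRAINT SETS GUARANTEE LOCAL CONVERGENCE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the full-step Gauss–Newton method with cubic regularization for a nonlinear equation on a closed convex set $P\subset\mathbb R^p$, with the regularization parameter proportional to the power $\theta\ge0$ of the residual. We ask for which $P$ the method is locally convergent, for every smooth equation, at every isolated solution satisfying a square-root error bound. For semialgebraic $P$ with nonempty interior and $p\ge3$, we give the complete answer. If $\theta<1/2$, all such sets have this property, and if $\theta\ge3/2$, none does. If $1/2\le\theta<3/2$, it holds if and only if the boundary of $P$ lies in finitely many spheres and hyperplanes, and convergence is then linear. In this range, a $C^3$ boundary point has the property if and only if it is umbilic. At a nonumbilic point, we construct a quadratic equation for which the iterates leave a fixed ball from an open set of starting points accumulating at the solution. This happens, in particular, on every nonspherical ellipsoid and on the second-order and semidefinite cones, in dimension at least three.

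**Key words:** constrained equation; Gauss–Newton method; cubic regularization; singular solution; Hölderian error bound; umbilic point; linear convergence; instability.

**AMS subject classifications.** 65J15, 49M15, 52A20.

## 1 Introduction

Consider the constrained equation

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

where $\Phi:\mathbb R^p\to\mathbb R^q$ is smooth and $P\subset\mathbb R^p$ is closed and convex. Write $\ell_u(z)=\Phi(u)+\Phi'(u)(z-u)$. The Gauss–Newton method with cubic regularization moves from $u\in P$ to the unique solution $\Psi(u)$ of

$$\text{minimize}\quad \frac12\|\ell_u(z)\|^2+\frac13\sigma\|z-u\|^3\quad\text{subject to}\quad z\in P. \tag{1.2}$$

We take

$$\sigma=\sigma(u)=\chi\|\Phi(u)\|^\theta \tag{1.3}$$

with fixed $\chi>0$ and $\theta\ge0$, and set $\Psi(u)=u$ if $\Phi(u)=0$.

Izmailov and Solodov [1] proved that for $\theta\le1$, this method converges locally and quadratically under the constrained Lipschitzian error bound. Their result holds for every closed convex $P$. For singular solutions, they took $P=\mathbb R^p$, $p=q$ and $\theta\ge1$, and obtained linear convergence from a conic neighborhood of a null direction of 2-regularity. The value $\theta=1$ is covered by both results. It is natural to ask whether the shape of $P$, irrelevant in the first result, remains irrelevant at singular solutions.

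We study this question for a mild class of singularities. We call $\Phi$ *admissible at* $\bar u\in P$ if $\Phi(\bar u)=0$, $\Phi$ is twice differentiable near $\bar u$,

$$\Phi''(u)-\Phi''(\bar u)=O(\|u-\bar u\|)\quad\text{as }u\to\bar u, \tag{1.4}$$

and the square-root error bound holds:

$$\|u-\bar u\|=O(\|\Phi(u)\|^{1/2})\quad\text{as }u\in P\text{ tends to }\bar u. \tag{1.5}$$

The number of equations is arbitrary, and $\bar u$ is an isolated solution. If $P=\mathbb R^p$, $p=q$ and $\ker\Phi'(\bar u)$ is a line, then (1.5) is exactly the 2-regularity assumed in [1, Section 4].

We say that the method is *locally convergent at* $\bar u$ if, for every $\varepsilon>0$, all sequences $u^{k+1}=\Psi(u^k)$ with $u^0\in P$ close enough to $\bar u$ stay within distance $\varepsilon$ of $\bar u$ and converge to it. Our question is: *for which sets $P$ is the method locally convergent at every $\bar u\in P$, for every $\Phi$ admissible at $\bar u$?*

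For semialgebraic sets with nonempty interior in dimension $p\ge3$, and for $\theta\in[1/2,3/2)$, these are exactly the sets bounded by finitely many pieces of spheres and hyperplanes. Thus polyhedra, balls and their finite intersections qualify. A nonspherical ellipsoid does not, however close to a ball it is.

We next describe the closest earlier work. Quadratic convergence of an adaptive cubically regularized Gauss–Newton method under the unconstrained Lipschitzian error bound was established in [2]; see [3] for recent work on higher-order regularization of this model. Linear convergence to singular solutions from starlike domains was studied in [4] for Newton's method, and in [5] for its perturbations. It was extended to constrained equations in [6], assuming that the direction of 2-regularity is interior feasible. Those results allow nonisolated solutions, but they give neither a full neighborhood of starting points nor information on directions tangent to the boundary. The unconstrained Levenberg–Marquardt method under Hölderian error bounds was analyzed in [7]. Superlinear convergence there requires an error bound exponent above $1/2$, while convergence under the Łojasiewicz gradient inequality requires a sufficiently small regularization exponent. That the pure Newton method can behave erratically at irregular singularities is known from [8]. We are not aware of an earlier characterization of the constraint sets on which a Newton-type method is locally convergent.

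In Section 2, we prove linear convergence from a full neighborhood for $\theta\in[1/2,3/2)$, when the tangent cone is polyhedral and the normals to $P$ satisfy a reflection condition. Section 3 contains the main construction, showing that a single smooth constraint with two distinct principal curvatures can destroy local convergence for any $\theta\ge1/2$. Section 4 treats $\theta<1/2$ and $\theta\ge3/2$. In Section 5, we combine these results into necessary and sufficient conditions.

Our notation is as follows. All norms are Euclidean, $B(u,\varepsilon)$ is a closed ball, and $a_+=\max\{a,0\}$. The tangent and normal cones to $P$ at $u$ are $T_P(u)$ and $N_P(u)$. For a unit vector $\bar v$, let

$$K_{\varepsilon,\delta}(\bar v)=\{u\mid 0<\|u\|\le\varepsilon,\ \|u/\|u\|-\bar v\|\le\delta\}.$$

A point of a hypersurface is *umbilic* if all principal curvatures at this point are equal. The method commutes with rigid motions, so we take $\bar u=0$ in the proofs. By $L>0$ we denote a Lipschitz constant of $\Phi'$ near $0$, so that there

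$$\|\Phi(z)-\ell_u(z)\|\le\frac L2\|z-u\|^2,\qquad\text{in particular,}\quad\|\ell_u(0)\|\le\frac L2\|u\|^2. \tag{1.6}$$

The objective of (1.2) is strictly convex and locally uniformly coercive where $\Phi(u)\neq0$. Hence $\Psi$ is continuous at such points near $\bar u$.

## 2 Linear convergence under a reflection condition

For $d\ne0$, let $R_dn=n-2\langle n,d\rangle d/\|d\|^2$ be the reflection of $n$ in the hyperplane orthogonal to $d$. If $d$ is a chord of a sphere, then $R_d$ exchanges the outer unit normals at its ends. We require an approximate version of this property: there is $C\geq0$ such that

$$\operatorname{dist}\big(R_{z-\bar u}\,n,\ N_P(\bar u)\big)\le C\|n\|\,\|z-\bar u\|^2 \tag{2.1}$$

for all $z\in P\setminus\{\bar u\}$ near $\bar u$ and all $n\in N_P(z)$.

**Theorem 2.1** *Let $P$ be closed and convex, let $T_P(\bar u)$ be polyhedral, and let (2.1) hold. Let $\Phi$ be admissible at $\bar u$, and let $\chi>0$ and $\theta\in[1/2,3/2)$.*

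*Then the method is locally convergent at $\bar u$. Moreover, there exist $\rho\in(0,1)$ and $C_0>0$ such that for every $u^0\in P$ close enough to $\bar u$, and all $k$,*

$$\|u^k-\bar u\|^2+\|\Phi(u^k)\|\le C_0\rho^{2k}\|\Phi(u^0)\|. \tag{2.2}$$

**Proof.** Let $A=\Phi'(0)$. Fix $M\ge L$ so large that $3L+\chi^{1/2}(2M)^{1/4}\le M/4$, and define

$$\tau(u)=\max\big\{\|u\|,\ (\|Au\|/M)^{1/2}\big\}.$$

Consider $u\in P\setminus\{0\}$ near $0$, and write $\tau=\tau(u)$. For some constant $c>0$,

$$c\tau^2\le\|\Phi(u)\|\le2M\tau^2. \tag{2.3}$$

Indeed, $\|\Phi(u)-Au\|\le L\tau^2/2$ gives the upper bound, and also the lower bound when $\|Au\|=M\tau^2$. When $\tau=\|u\|$, the lower bound is (1.5). Since $\theta\ge1/2$, it follows that

$$\chi c^\theta\tau^{2\theta}\le\sigma\le\chi(2M)^{1/2}\tau. \tag{2.4}$$

By (2.3), it suffices to find $\rho<1$ such that $\tau(\Psi(u))\le\rho\,\tau(u)$ for all $u\in P$ near $0$.

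Let $z$ minimize the objective of (1.2) over $P\cap B(0,2\tau)$, and set

$$r=\ell_u(z),\qquad\lambda=\sigma\|z-u\|=O(\tau^2).$$

Comparing $z$ with the feasible point $0$, and using (1.6) and (2.4), we get

$$\|r\|\le\big(L/2+\chi^{1/2}(2M)^{1/4}\big)\tau^2.$$

Since $\Phi'(u)z=r-\ell_u(0)$, this gives $\Phi'(u)z=O(\tau^2)$ and

$$\|Az\|\le\|r\|+\frac L2\tau^2+2L\tau^2\le\frac M4\tau^2. \tag{2.5}$$

We claim that $\limsup\|z\|/\tau<1$ as $u\to0$. If so, the ball constraint is inactive, and $z=\Psi(u)$ by convexity. Together with (2.5), this proves the theorem.

Suppose the claim is false. Then, along some sequence $u\to0$,

$$u/\tau\to\bar x,\qquad z/\tau\to\bar z,\qquad\|\bar z\|\ge1\ge\|\bar x\|.$$

Let $x$ be the projection of $u$ onto $T_P(0)\cap\ker A$. Since $u\in P\subset T_P(0)$, Hoffman's lemma [9] gives $u-x=O(\|Au\|)=O(\tau^2)$. By (1.4) and the equality $Ax=0$,

$$\ell_u(x/2)=\frac12\Phi''(0)[u,\,x-u]+O(\tau^3)=O(\tau^3). \tag{2.6}$$

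This is the half-step relation familiar from Newton's method at singularities [4]. Note that $x/2$ need not belong to $P$.

The optimality condition for $z$ reads

$$(\Phi'(u))^\top r+\lambda(z-u)+n+\beta z=0,\qquad n\in N_P(z),\quad\beta\ge0. \tag{2.7}$$

As $0\in P$, the number $\mu=\langle n,z\rangle/\|z\|^2$ is nonnegative. Hence

$$\|n\|\le\|n+\beta z\|=O(\|r\|+\lambda\tau).$$

Multiplying (2.7) by $z$ gives $(\mu+\beta)\|z\|^2=O(\tau^4)$, so that $\mu=O(\tau^2)$. Furthermore, since $x\in T_P(0)$, condition (2.1) yields

$$\langle n,\,z-x/2\rangle=\mu\langle z,\,z-x\rangle-\frac12\langle R_zn,\,x\rangle\ge\mu\langle z,\,z-x\rangle-O(\|n\|\tau^3).$$

We now multiply (2.7) by $z-x/2$. We have $\Phi'(u)(z-x/2)=r-\ell_u(x/2)$, and eventually $\langle z,z-x/2\rangle\ge0$. Using (2.6), we obtain a constant $C_1$ such that

$$\|r\|^2+\lambda\langle z-u,\,z-x/2\rangle+\mu\langle z,\,z-x\rangle\le C_1(\|r\|+\lambda\tau)\tau^3. \tag{2.8}$$

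Suppose first that $\bar z=\bar x$. Then both inner products in (2.8) are $o(\tau^2)$, and hence $r=o(\tau^2)$. By (1.6), $\Phi(z)=o(\tau^2)$. This contradicts (1.5), because $z\in P$ and $\bar z\ne0$.

Suppose now that $\bar z\ne\bar x$. Since $\|\bar z\|\ge\|\bar x\|$, we have $\langle\bar z,\bar z-\bar x\rangle>0$, and therefore

$$\langle\bar z-\bar x,\,\bar z-\bar x/2\rangle=\frac12\|\bar z-\bar x\|^2+\frac12\langle\bar z,\,\bar z-\bar x\rangle>0.$$

Then (2.8) gives, for some $c_1>0$,

$$c_1\lambda\tau^2\le C_1\|r\|\tau^3-\|r\|^2\le C_1^2\tau^6/4.$$

On the other hand, by (2.4) and $\bar z\ne\bar x$, the ratio $\lambda/\tau^{2\theta+1}$ is bounded away from zero. Thus $\tau^{2\theta+3}=O(\tau^6)$, which contradicts $\theta<3/2$. ∎

The next two propositions provide sets to which Theorem 2.1 applies. The first needs no constraint qualification.

**Proposition 2.1** *Let $P\subset\mathbb R^p$, $p\geq2$, be closed and convex with nonempty interior, and let its boundary $\partial P$ lie in a finite union of spheres and hyperplanes. Then at every $\bar u\in P$, the cone $T_P(\bar u)$ is polyhedral and (2.1) holds with $C=0$.*

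**Proof.** Let $\Sigma_1,\dots,\Sigma_m$ be the spheres and hyperplanes, and let $F_i$ be the interior of $\partial P\cap\Sigma_i$ relative to $\partial P$. The union of the $F_i$ is dense in $\partial P$, because finitely many closed sets $\Sigma_i$ cover $\partial P$. By invariance of domain, $F_i$ is open in $\Sigma_i$.

Discard the empty $F_i$. By convexity, the outer unit normal to $P$ on $F_i$ is the restriction of a field $n_i$ on $\Sigma_i$ that is constant for a hyperplane and points away from the center for a sphere.

Locally, $P$ is the epigraph of a convex function. The gradient of this function is continuous on its domain, and its subdifferential is the convex hull of limits of gradients [10, Theorems 25.5 and 25.6]. Consequently,

$$N_P(z)=\operatorname{cone}\{n_i(z)\mid z\in\operatorname{cl}F_i\}\qquad\forall z\in\partial P,$$

where cone stands for the convex conic hull. So all normal and tangent cones are polyhedral.

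If $z\neq\bar u$ is close to $\bar u$ and $z\in\operatorname{cl}F_i$, then $\bar u\in\operatorname{cl}F_i$. Both points then lie on $\Sigma_i$, and $R_{z-\bar u}n_i(z)=n_i(\bar u)\in N_P(\bar u)$. ∎

**Proposition 2.2** *Suppose that near $\bar u$, the closed convex set $P$ is given by*

$$g_i(u)\le0,\quad i=1,\dots,m, \tag{2.9}$$

*where the $g_i$ are of class $C^3$, vanish at $\bar u$, and have linearly independent gradients there. If $\bar u$ is an umbilic point of each hypersurface $\{g_i=0\}$, then $T_P(\bar u)$ is polyhedral and (2.1) holds.*

**Proof.** Polyhedrality follows from linear independence. Fix $i$, and choose orthonormal coordinates in which $\{g_i\le0\}$ is locally the epigraph of a function $\psi$ with

$$\psi(x)=\kappa\|x\|^2/2+O(\|x\|^3),\qquad\psi'(x)=\kappa x+O(\|x\|^2).$$

At $z=(x,\psi(x))$, the normal $n_i(z)=(\psi'(x),-1)$ satisfies

$$n_i(z)=n_i(0)+\kappa z+O(\|z\|^2),\qquad\langle n_i(z),z\rangle=\kappa\|z\|^2/2+O(\|z\|^3).$$

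Hence $R_zn_i(z)=n_i(0)+O(\|z\|^2)$. By linear independence, every $n\in N_P(z)$ is a combination of the active normals $n_i(z)$ with nonnegative coefficients of order $O(\|n\|)$. This gives (2.1). ∎

Even when the method converges, curvature can change the classical contraction ratio $1/2$.

**Example 2.1** Let $P=\{u\in\mathbb R^2\mid u_2\ge u_1^2\}$ and $\Phi(u)=u_2-\alpha u_1^2$, where $\alpha\in(0,1)$, and let $\theta\in(1/2,3/2)$. Theorem 2.1 applies at $0$. For $u=(t,t^2)$ and $z\in P$,

$$\ell_u(z)=(z_2-z_1^2)+(z_1-\alpha t)^2+\alpha(1-\alpha)t^2,$$

and all three terms are nonnegative. At $z=(\alpha t,\alpha^2t^2)$ the first two vanish, and the regularization term is $o(t^4)$. Therefore $\Psi(u)=(\alpha t+o(t),\,\alpha^2t^2+o(t^2))$, and $\|\Psi(u)\|/\|u\|\to\alpha$ as $t\to0$.

## 3 Instability at nonumbilic boundary points

We write points of $\mathbb R^p$ as $(u',y)\in\mathbb R^{p-1}\times\mathbb R$, and make the following assumptions on a closed convex set $P$ containing $0$.

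**(N1)** Near $0$, the set $P$ is contained in the epigraph of a function $\psi$ such that $\psi(u')=\langle\widehat Su',u'\rangle+o(\|u'\|^2)$, where $\widehat S$ is symmetric and positive semidefinite.

**(N2)** There exist $\varepsilon_0,\delta_0>0$ and a unit vector $e\in\mathbb R^{p-1}$, not an eigenvector of $\widehat S$, such that $\operatorname{epi}\psi\cap K_{\varepsilon_0,\delta_0}(\bar v)\subset P$, where $\bar v=(e,0)$.

These assumptions force $p\ge3$. They hold, in suitable coordinates, at every nonumbilic point near which $\partial P$ is of class $C^2$.

**Theorem 3.1** *Let (N1) and (N2) hold, and let $\chi>0$ and $\theta\ge1/2$.*

*Then there exist a polynomial mapping $\Phi:\mathbb R^p\to\mathbb R^{p-1}$ of degree two, admissible at $0$, a number $\varepsilon>0$, and an open set $V\subset P$ with $0\in\operatorname{cl}V$, such that every sequence of the method starting in $V$ leaves $B(0,\varepsilon)$. If $\theta\ge1$, the same is true of all sequences starting in $P\cap K_{\varepsilon',\delta'}(\bar v)$, for some $\varepsilon',\delta'>0$.*

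The iterates in the proof alternate between two rays that form a small angle of order $\eta$. On the first ray, the linearized equation has no feasible solution, and the curvature of $P$ determines the step. Because $e$ is not a principal direction, this step increases the distance to the solution by a relative amount of order $\eta$. On the second ray, the linearized equation has feasible solutions, and the regularization selects approximately the nearest one. This step returns to the first ray and reduces the distance only by a relative amount of order $\eta^2$.

**Proof.** *Step 1: the mapping.* Choose orthonormal coordinates $u=(x,w,y)\in\mathbb R^2\times\mathbb R^{p-3}\times\mathbb R$ with first basis vector $\bar v$. By (N2), the second basis vector can be chosen so that the restriction of the quadratic form in (N1) to the $x$-plane is

$$S(x)=ax_1^2-2bx_1x_2+cx_2^2,\qquad b>0.$$

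Semidefiniteness implies $a>0$. With $\nu\ge1$ and $\eta\in(0,1/2)$ to be chosen, define

$$H(x)=\eta^2x_1^2-\eta x_1x_2+\nu x_2^2,\qquad\Phi(u)=\big(y-S(x)+H(x),\ \ \eta x_1x_2,\ \ w\big). \tag{3.1}$$

The form $H$ is positive definite. By (N1), there are $c_1,c_2>0$ such that $\Phi_1(u)\ge c_1\|x\|^2-c_2\|w\|^2$ for $u\in P$ near $0$. Hence $\|w\|$, $\|x\|^2$, and then $|y|$, are all $O(\|\Phi(u)\|)$ there. So $\Phi$ is admissible at $0$.

Write the current point $u$ and a trial point $z$ as

$$u=(x,w,y),\quad x=t(1,\eta s),\qquad z=(x^+,w^+,y^+),\quad x^+=x+t\eta(\xi,\zeta), \tag{3.2}$$

with $t>0$. Direct substitution gives

$$\ell_u(z)=\big(y^+-S(x^+)+t^2\eta^2F_1(\xi,\zeta),\ \ t^2\eta^2F_2(\xi,\zeta),\ \ w^+\big), \tag{3.3}$$

where

$$\begin{aligned}F_1(\xi,\zeta)&=1-s+\nu s^2+(2\nu s-1)\zeta+\eta(2-s)\xi+S(\xi,\zeta),\\ F_2(\xi,\zeta)&=s+\zeta+\eta s\xi.\end{aligned}$$

If $1+\eta\xi>0$, then $x^+=t^+(1,\eta s^+)$ with

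$$t^+=t(1+\eta\xi),\qquad s^+=\frac{s+\zeta}{1+\eta\xi}. \tag{3.4}$$

*Step 2: choice of the parameters.* The function $h_{s,\eta}=((F_1)_+)^2+F_2^2$ is convex in $(\xi,\zeta)$. For $s=\eta=0$, it equals

$$h(\xi,\zeta)=\big((1-\zeta+S(\xi,\zeta))_+\big)^2+\zeta^2,$$

which is coercive and does not depend on $\nu$.

We have $h(0,0)=1$ and $\partial_\zeta h(0,0)=-2$, while $h\ge1$ for $\zeta\notin(0,1)$. So every minimizer has $\zeta\in(0,1)$. For such $\zeta$, the expression $1-\zeta+S(\xi,\zeta)$ is positive, and minimization in $\xi$ gives $\xi=b\zeta/a$. By strict convexity of $\zeta^2$, all minimizers have the same $\zeta$. Thus $h$ has a unique minimizer $(\xi_*,\zeta_*)$, and

$$\xi_*>0,\qquad0<\zeta_*<1.$$

Set $I_1=[\zeta_*/2,\,1]$, and fix $\nu\ge1$ with $(\nu-c)\zeta_*^2/4\ge2$. The least-norm solution of $F_2=0$ is

$$(\xi,\zeta)=-\frac{s}{1+\eta^2s^2}(\eta s,\,1),\qquad\text{for which}\quad\frac{t^+}t=\frac1{1+\eta^2s^2},\quad s^+=\eta^2s^3. \tag{3.5}$$

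As $\eta\to0$, the value of $F_1$ at this point tends to $1-(\nu-c)s^2\le-1$, uniformly in $s\in I_1$.

As $(s,\eta)\to0$, the convex functions $h_{s,\eta}$ converge to $h$ locally uniformly. Hence their sets of minimizers are eventually nonempty and shrink to $(\xi_*,\zeta_*)$. We can therefore fix a small interval $I_0=[-s_0,s_0]$, $s_0>0$, and then a small $\eta>0$, with the following properties.

(i) For $s\in I_0$, the function $h_{s,\eta}$ has minimizers, and each of them satisfies $\xi>\xi_*/2$ and $s^+\in\operatorname{int}I_1$.

(ii) For $s\in I_1$, the point (3.5) satisfies $F_1\le-1/2$ and $s^+\in\operatorname{int}I_0$.

(iii) For the points in (i) and (ii), the vector $(x^+/t,0,0)$ has norm less than $2$, and its direction is within $\delta_0/2$ of $\bar v$.

(iv) The numbers $\gamma_0=1+\eta\xi_*/2$ and $\gamma_1=1/(1+2\eta^2)$ satisfy $\gamma_0\gamma_1>1$.

Observe that $t^+>\gamma_0t$ in (i), and $t^+>\gamma_1t$ in (ii).

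*Step 3: one step of the method.* For now, regard $\sigma$ in (1.2) as a free parameter. We claim that there exist $\delta\in(0,1)$ and $\Gamma>0$ with the following property. If $i\in\{0,1\}$, and $u\in P$ and $\sigma$ satisfy

$$s\in I_i,\qquad0<t\le\delta,\qquad\|(w,y)\|\le\delta t,\qquad0<\sigma\le\delta t, \tag{3.6}$$

then the solution of (1.2) satisfies

$$s^+\in I_{1-i},\qquad t^+\ge\gamma_it,\qquad\|(w^+,y^+)\|\le\Gamma(t^+)^2. \tag{3.7}$$

If not, there is a sequence of counterexamples with $\delta\to0$, $\Gamma\to\infty$, fixed $i$, and $s\to\bar s\in I_i$. All asymptotic estimates in this step refer to that sequence.

If $i=0$, let $(\tilde\xi,\tilde\zeta)$ be a minimizer of $h_{\bar s,\eta}$. If $i=1$, let it be the point (3.5). Define the comparison point $\tilde z=(\tilde x,0,\tilde y)$ by

$$\tilde x=x+t\eta(\tilde\xi,\tilde\zeta),\qquad\tilde y=\max\big\{\psi(\tilde x,0),\ S(\tilde x)-t^2\eta^2F_1(\tilde\xi,\tilde\zeta)\big\}.$$

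Then $\tilde y=O(t^2)$. By (iii) and (N2), eventually $\tilde z\in P\cap B(0,3t)$.

Let $i=0$, and let $z$ minimize the objective of (1.2) over $P\cap B(0,3t)$. The corresponding pairs $(\xi,\zeta)$ are bounded. The regularization term is $o(t^4)$ on this ball. So comparison with $\tilde z$, together with (3.3), gives

$$\|\ell_u(z)\|^2\le t^4\eta^4\big(\min h_{\bar s,\eta}+o(1)\big).$$

In particular, $(w^+,y^+)=O(t^2)$. By (N1), $y^+\ge\psi(x^+,w^+)=S(x^+)+o(t^2)$. Therefore (3.3) also gives

$$\|\ell_u(z)\|^2\ge t^4\eta^4\big(h_{\bar s,\eta}(\xi,\zeta)-o(1)\big).$$

Hence every accumulation point of $(\xi,\zeta)$ minimizes $h_{\bar s,\eta}$. By (iii), the ball constraint is eventually inactive, so $z$ solves (1.2). By (i), (3.7) eventually holds, a contradiction.

Let $i=1$. By (ii), the maximum defining $\tilde y$ is eventually attained by its second term, so that $\ell_u(\tilde z)=0$. The solution $z$ of (1.2) therefore satisfies

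$$\|z-u\|\le\|\tilde z-u\|=t\eta\|(\tilde\xi,\tilde\zeta)\|+o(t),\qquad\|\ell_u(z)\|^2=O(\sigma t^3)=o(t^4).$$

Again $(w^+,y^+)=O(t^2)$. Every accumulation point of $(\xi,\zeta)$ solves $F_2=0$ with $s=\bar s$, and its norm does not exceed that of the least-norm solution. So it is the point (3.5). By (ii), (3.7) eventually holds. This contradiction proves the claim.

*Step 4: iteration.* Enlarging $\Gamma$, we may assume that $\Gamma>a$. For $i=0,1$, let

$$\Omega_i=\{u\in P\mid0<t\le\varepsilon,\ s\in I_i,\ \|(w,y)\|\le\Gamma t^2\}.$$

On these sets, $\|\Phi(u)\|\le C_2t^2$ with $C_2$ independent of $\varepsilon$. If $\theta>1/2$ and $\varepsilon$ is small, then (3.6) holds on $\Omega_i$ with $\sigma$ given by (1.3).

If $\theta=1/2$, we take $\Lambda\Phi$ as the mapping in the theorem, with a large constant $\Lambda$. Its subproblem is equivalent to that for $\Phi$ with $\sigma=\chi\Lambda^{-3/2}\|\Phi(u)\|^{1/2}$. So (3.6) again holds on $\Omega_i$ for small $\varepsilon$.

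By (3.7), a sequence starting in $\Omega_0\cup\Omega_1$ alternates between these sets as long as $t\le\varepsilon$. Every two steps multiply $t$ by at least $\gamma_0\gamma_1>1$. Hence the sequence leaves $B(0,\varepsilon)$.

Take $V=\operatorname{int}\Omega_0$. By (N1) and (N2), this set contains the points with $x=(t,0)$, $w=0$ and $y=(a+\Gamma)t^2/2$, for all small $t>0$.

Finally, let $\theta\ge1$. Then $\sigma(u)\le\chi\|\Phi(u)\|\le\chi\|(w,y)\|+O(\|x\|^2)$ near $0$. So (3.6) holds with $i=0$ on $P\cap K_{\varepsilon',\delta'}(\bar v)$, if $\varepsilon'$ and $\delta'$ are small. The next iterate either lies in $\Omega_1$ or has already left the ball. ∎

Appending a zero component to (3.1) makes the system square without changing the iterates.

## 4 Small and large regularization exponents

We first show that strong regularization removes the dependence on curvature. The curve selection argument below is the standard one behind Łojasiewicz-type inequalities. A related role of small exponents in the unconstrained Levenberg–Marquardt method appears in [7].

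**Theorem 4.1** *Let $P$ be closed, convex and semialgebraic, let $\Phi$ be admissible at $\bar u\in P$, and let $\chi>0$ and $\theta\in[0,1/2)$. Then the method is locally convergent at $\bar u$.*

**Proof.** For $u\in P\setminus\{0\}$ near $0$, write

$$g=\|\Phi(u)\|,\quad z=\Psi(u),\quad v=z-u,\quad r=\ell_u(z),\quad\lambda=\sigma\|v\|.$$

By (1.5), $\|u\|=O(\sigma)$. Comparing $z$ with $0$ in (1.2), we get $\|v\|^3\le\|u\|^3+O(\|u\|^4/\sigma)$. Therefore

$$z=O(\|u\|)=O(g^{1/2}). \tag{4.1}$$

We claim that $\|\Phi(z)\|<g$ for all such $u$ close enough to $0$. Suppose that this fails along a sequence $u\to0$. Then $g-\|r\|\le L\|v\|^2/2$ by (1.6). Comparing $z$ with $u$ in (1.2) gives $\|r\|\le g$ and

$$\frac23\sigma\|v\|^3\le g^2-\|r\|^2\le Lg\|v\|^2.$$

Hence $\lambda=O(g)$, $v=O(g^{1-\theta})=o(g^{1/2})$, and $\|r\|/g\to1$.

Let $Q$ be the Taylor polynomial of $\Phi$ at $0$ of degree two. By optimality, $n=-(\Phi'(u))^\top r-\lambda v$ belongs to $N_P(z)$. From (1.4), (1.6) and (4.1),

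$$r-Q(z)=o(g),\qquad(Q'(z))^\top r+n=O\big(g(\|v\|+\|z\|^2)\big)=o(g^{3/2}).$$

Thus the origin lies in the closure of the semialgebraic set of triples $(z,r,n)$ satisfying

$$z\in P,\quad n\in N_P(z),\quad r\ne0,\quad\|r-Q(z)\|\le\frac{\|r\|}2,\quad\|z\|\,\|(Q'(z))^\top r+n\|\le\frac{\|r\|^2}4.$$

By the curve selection lemma [11, Proposition 8.1.13], there is an analytic curve $(z(s),r(s),n(s))$ that vanishes at $s=0$ and lies in this set for small $s>0$.

For such $s$, we have $Q(z(s))\ne0$. Let $k$ and $l\ge k\ge1$ be the orders of vanishing of $z(s)$ and $Q(z(s))$ at $0$. Then

$$\|sz'\|=(k+o(1))\|z\|,\qquad sQ'(z)z'=l\,Q(z)+o(\|Q(z)\|).$$

Since the curve $z(\cdot)$ lies in $P$, we have $\langle n,z'\rangle=0$. Also, $\langle r,Q(z)\rangle\ge\|r\|^2/2$ and $\|Q(z)\|\le3\|r\|/2$. Consequently,

$$\Big(\frac l2-o(1)\Big)\|r\|^2\le\big\langle(Q'(z))^\top r+n,\ sz'\big\rangle\le\Big(\frac k4+o(1)\Big)\|r\|^2,$$

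which is impossible. This proves the claim.

By the claim, (4.1) and (1.5), for every small $\varepsilon>0$ there is $\alpha>0$ such that $\Psi$ maps the compact set $\{u\in P\cap B(0,\varepsilon)\mid\|\Phi(u)\|\le\alpha\}$ into itself. The residuals of a sequence starting in this set are nonincreasing. By continuity, a nonzero accumulation point $u^*$ would satisfy $\|\Phi(\Psi(u^*))\|=\|\Phi(u^*)\|$, contrary to the claim. ∎

The linear rate is lost in this range.

**Example 4.1** Let $\Phi(u)=\|u-\bar u\|^2$ and $\theta<1/2$, with any $P\ni\bar u$ that is not a singleton. Comparison with $z=u$ in (1.2) gives

$$\|\Psi(u)-u\|^3=O(\|u-\bar u\|^{4-2\theta})=o(\|u-\bar u\|^3).$$

So convergence from any nearby $u^0\ne\bar u$ is sublinear. For $P=\mathbb R$ and $\theta=0$, this is contained in [1, Example 2.2].

At the other end of the scale, the regularization is too weak even at interior points.

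**Theorem 4.2** *Let $p\ge2$, $\bar u\in\operatorname{int}P$, $\chi>0$ and $\theta\ge3/2$. Then there exist a polynomial mapping $\Phi:\mathbb R^p\to\mathbb R^p$ of degree three, admissible at $\bar u$, and $\varepsilon>0$, such that some sequences of the method starting arbitrarily close to $\bar u$ leave $B(\bar u,\varepsilon)$.*

**Proof.** For $\Lambda\ge1$, the mapping

$$\Phi(u)=\big(2u_1^2+u_2^2,\ \ \Lambda u_1(7u_1^2+5u_2^2),\ \ u_3,\dots,u_p\big)$$

is admissible at $0$. We first ignore the constraint. The plane of the first two coordinates is then invariant under $\Psi$, and we work in this plane. Let

$$W=\{t(1,s)\mid t>0,\ 1/2\le|s|\le3/2\}.$$

At $u=t(1,s)\in W$, the Jacobian of the first two components is

$$\begin{pmatrix}t&0\\0&\Lambda t^2\end{pmatrix}\begin{pmatrix}4&2s\\21+5s^2&10s\end{pmatrix},$$

and the second factor has determinant $-2s(1+5s^2)\ne0$. The Newton iterate is $\tilde z=\tilde t(1,\tilde s)$, where

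$$\frac{\tilde t}t=1+\frac3{1+5s^2},\qquad\tilde s=\frac{(5s^2-14)(1+s^2)}{2s(4+5s^2)}.$$

These formulas give

$$\tilde t>\frac65t\ \text{ on }W,\qquad|\tilde s|>\frac32\ \text{ if }|s|=\frac12,\qquad|\tilde s|<\frac12\ \text{ if }|s|=\frac32. \tag{4.2}$$

For $t\le1/\Lambda$, we have $\Phi(u)=O(t^2)$; here and in the next two estimates, the constants are independent of $\Lambda$. Comparison with $\tilde z$ gives $\|\ell_u(\Psi(u))\|^2=O(t^{2\theta+3})=O(t^6)$. Inverting the Jacobian, we obtain

$$\Psi(u)-\tilde z=O(t^2+t/\Lambda).$$

So we can fix a large $\Lambda$, and then a small $\varepsilon$, such that (4.2) holds for $\Psi(u)$ in place of $\tilde z$ whenever $u\in W$ and $t\le\varepsilon$. For small $\varepsilon$ these iterates lie in $P$, so the constraint plays no role.

Call a path in $W$ *crossing* if it joins a point with $|s|=1/2$ to a point with $|s|=3/2$. By continuity of $\Psi$ and (4.2), the image of a crossing path on which $t\le\varepsilon$ contains a crossing subpath. The minimum of $t$ on this subpath is at least $6/5$ times that on the original path.

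Start with the segment $\{t_0(1,s)\mid1/2\le s\le3/2\}$, where $t_0>0$ is arbitrarily small. After finitely many repetitions, we obtain a path containing a point with $t>\varepsilon$. That point is an iterate of a point of the segment. ∎

## 5 Characterization of the constraint sets

We can now answer the question posed in Section 1.

**Theorem 5.1** *Let $p\ge3$, let $P\subset\mathbb R^p$ be a closed convex semialgebraic set with nonempty interior, and let $\chi>0$ and $\theta\ge0$.*

*The method (1.2)–(1.3) is locally convergent at every $\bar u\in P$, for every $\Phi$ admissible at $\bar u$, if and only if one of the following holds:*

*(a) $\theta<1/2$;*

*(b) $1/2\le\theta<3/2$, and $\partial P$ lies in a finite union of spheres and hyperplanes.*

*In case (b), the linear estimate (2.2) always holds. In case (a), convergence can be sublinear.*

**Proof.** Sufficiency and the assertions on rates follow from Theorems 2.1 and 4.1, Proposition 2.1 and Example 4.1. Theorem 4.2 excludes $\theta\ge3/2$. It remains to derive the condition on $\partial P$ from local convergence when $\theta\in[1/2,3/2)$.

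The semialgebraic set $\partial P$ is a finite disjoint union of connected $C^\infty$ submanifolds [11, Proposition 2.9.10]. Since $\partial P$ is a Lipschitz hypersurface, the submanifolds of dimension $p-1$ are open in $\partial P$, and their union is dense in it. By Theorem 3.1, all their points are umbilic.

For $p\ge3$, a connected smooth hypersurface of $\mathbb R^p$ consisting of umbilic points lies in a sphere or a hyperplane [12, Chapter 7]. Taking closures completes the proof. ∎

There is also a pointwise criterion, which does not need $P$ to be semialgebraic.

**Theorem 5.2** *Let the closed convex set $P$ be given near $\bar u$ by (2.9), where the $g_i$ are of class $C^3$, vanish at $\bar u$, and have linearly independent gradients there. Let $\chi>0$ and $\theta\in[1/2,3/2)$.*

*The method is locally convergent at $\bar u$ for every $\Phi$ admissible at $\bar u$ if and only if $\bar u$ is an umbilic point of each hypersurface $\{g_i=0\}$. In that case, (2.2) holds.*

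**Proof.** Sufficiency follows from Theorem 2.1 and Proposition 2.2.

Suppose that $0$ is not umbilic for $\{g_i=0\}$. Write $\{g_i\le0\}$ locally as $\operatorname{epi}\psi$, with $\psi(0)=0$ and $\psi'(0)=0$. By linear independence, points with $g_i=0$ and $g_j<0$ for all $j\ne i$ accumulate at $0$. Near these points $P$ coincides with $\operatorname{epi}\psi$, so $\psi''$ is positive semidefinite there. By continuity, (N1) holds.

The set $\{v\mid g_i'(0)v=0,\ g_j'(0)v<0\ \forall j\ne i\}$ is nonempty and open in the tangent hyperplane. As $\psi''(0)$ is not a multiple of the identity, this set contains a unit vector $\bar v$ that is not an eigenvector of $\psi''(0)$. The constraints with $j\ne i$ hold on $K_{\varepsilon_0,\delta_0}(\bar v)$ for small $\varepsilon_0$ and $\delta_0$. So (N2) holds, and Theorem 3.1 applies. ∎

For $p=2$, the umbilicity condition in Theorem 5.2 is automatic. This explains the restriction $p\ge3$ in Theorem 5.1.

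**Remark 5.1** Theorems 3.1 and 4.2 show that the iterates leave a fixed ball, and say nothing about their later behavior. However, Theorems 5.1 and 5.2 remain true if local convergence is taken to mean only that all sequences starting near $\bar u$ converge to $\bar u$.

To see this, note that the escaping sequences grow geometrically. Before leaving $B(0,\varepsilon)$, each has at most $j_0$ terms in the shell $\varepsilon/2<\|u\|<\varepsilon$, with $j_0$ independent of the sequence. Divide the shell into $j_0+1$ thinner shells. One of these is missed by sequences starting arbitrarily close to $0$. Multiply $\Phi$ by a smooth radial function that passes from $1$ to $0$ strictly inside that shell. The product is admissible at $0$, and those sequences now terminate at other solutions, at distance at least $\varepsilon/2$ from $0$.

We conclude with two consequences for $p\ge3$ and $\theta\in[1/2,3/2)$. Replacing the norm in the regularization term by another inner-product norm amounts to a linear change of variables. For a nonspherical ellipsoid, the guarantee of local convergence fails with the Euclidean norm, but Theorem 2.1 restores it if one regularizes in the norm that defines the ellipsoid.

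No such remedy exists for a circular cylinder, the second-order cone, or the cone of positive semidefinite matrices of order at least two. At their smooth boundary points, the second fundamental form is singular and nonzero. Linear changes of variables preserve this property, so Theorem 3.1 applies for every fixed inner-product norm.
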